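# Tight Regret Bounds for Auditing Adversarial Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal who audits applications repeatedly must learn the population from what her own policy reveals. Das, Yu and Zhang give an algorithm with regret $O(n\sqrt{Tm^2\log m})$ for $T$ rounds, $m$ types and a population of mass $n$. We determine the minimax regret in their costly, non-adaptive model up to absolute constants. We keep their assumptions that over-reporting never raises the principal's valuation and that the priors are fixed in advance, and we take payments and valuations to be bounded. If the principal observes only her payoff, the regret is $\Theta(n\min\{\sqrt{mT},T^{2/3}\})$. If she observes only reports and failed audits, it is $\Theta(nT^{2/3})$ for $m\ge17$. If she observes both, it is $\Theta(n\min\{\sqrt{mT},T^{3/5}\})$. We also find the tight rate for finitely many agents when audits identify types and penalties are bounded.

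## 1 Introduction

Agencies that distribute benefits rarely know how need is distributed among next month's applicants. They adjust their audit rules from experience, but that experience depends on the rules. A strict policy produces honest reports at a high audit cost. A lenient policy is cheaper, but it lets many different applicants file the same claim.

Consider a housing program whose grants increase with declared need. If claims up to the fourth bracket are almost never checked, everyone below that bracket claims it. The agency may later measure how much good the grants did in total, but the applications do not tell it who received them. To find out, it can spend a month auditing heavily enough that everyone is honest. How often should it do so, and how much must it lose while learning?

Das, Yu and Zhang [6] model such programs as a game in which a principal commits to audit probabilities and the agents play the equilibrium that is worst for her. Their online algorithm runs a bandit learner over $O(m^2)$ audit vectors and uses only her payoff. They give no regret lower bound. We show how far their guarantee can be improved, with their feedback and with other information an auditor may have.

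**Our contributions.** All results concern costly audits, bounded payments and valuations, and the monotonicity assumption (1) from [6]. They hold for both the principal's utility and social welfare.

1. With payoff feedback, the minimax regret is $\Theta(n\min\{\sqrt{mT},T^{2/3}\})$ (Theorem 1). This improves the bound in [6] by a factor of order at least $\sqrt{m\log m}$.
2. Adding the reports changes the rate to $\Theta(n\min\{\sqrt{mT},T^{3/5}\})$, whereas reports alone give $\Theta(nT^{2/3})$ for $m\ge17$ (Theorem 1). With many types, the two signals together are therefore polynomially better than either alone. This is our main result.
3. With $n$ sampled agents per round, bounded penalties, and audits that identify true types, the rate is $\Theta(n\min\{\sqrt{mT},\sqrt T+T^{3/5}n^{-1/5}\})$ (Theorem 2).
4. The upper bounds rest on the fact that $m$ threshold policies suffice (Lemma 1). This also removes the penalty insensitivity assumption from the theorem in [6] that adaptivity does not help with costly audits (Corollary 1).

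### 1.1 Related Work

The model, the equalized audit vectors and the description of best responses come from [6]. Ebrahimi and Franceschetti [7] study learning in a different audit model. For one audited feature, they obtain $\Theta(\sqrt T)$ regret when gains from gaming are smoothly distributed and $\Theta(T^{2/3})$ when they have atoms.

Our hard game hides a small bump in a flat payoff curve, an idea Kleinberg and Leighton [9] used for posted prices. Zuo [11] proves a related $\Omega(\min\{\sqrt{NT},T^{2/3}\})$ bound for $N$ ordered experts. Here we must also control what an arbitrary vector in $[0,1]^m$ reveals through an exactly observed payoff, through the reports, and through the audits.

Paying for observations leads to $T^{2/3}$ regret in label-efficient prediction [5] and in bandits with paid observations [10]. Our rate for reports alone is of this kind. Fixed finite partial monitoring games have only the polynomial rates $1$, $\sqrt T$, $T^{2/3}$ and $T$ [2]. Our exponent $3/5$ appears when the number of types grows with the horizon. We are not aware of an earlier tight bound for ordered actions of this kind with both free payoff feedback and costly full observations.

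Our algorithm uses a tree of learners, following the algorithmic chaining of Cesa-Bianchi et al. [4]. The differences between our nearby actions need not be small in any given round, so we use a small-loss analysis at each node. The removal of logarithms under full information has a precedent in online pricing [3].

## 2 Online Audit Problem

**Basic setup.** The types are $[m]=\{0,\dots,m-1\}$, with $m\ge2$. An agent of type $i$ who reports $k$ is paid $\mathrm{pay}(k)$ and is worth $\mathrm{val}(i,k)$ to the principal. An audit costs $\lambda\ge0$, and an audited false report $k$ is fined $\mathrm{pen}(k)$. As in [6], we assume

$$\mathrm{pen}(k)\ge\max\{\mathrm{pay}(k),\lambda\},\qquad \mathrm{val}(i,k)\ge \mathrm{val}(i,l)\quad\text{for } i\le k\le l. \tag{1}$$

We normalize so that $0<\mathrm{pay}(0)<\dots<\mathrm{pay}(m-1)\le1$ and $|\mathrm{val}|\le1$.

**Agents' utilities.** An audit vector $p\in[0,1]^m$ audits report $k$ with probability $p_k$. Reporting $k$ gives type $i$ the utility
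$$U_{i,k}(p)=\mathrm{pay}(k)-p_k\,\mathrm{pen}(k)\mathbf 1[i\ne k].$$
Let $\hat u(p)=\max_k\{\mathrm{pay}(k)-p_k\mathrm{pen}(k)\}$. The best utility available to type $i$ is $\max\{\mathrm{pay}(i),\hat u(p)\}$.

**Principal's objective.** Such an agent contributes
$$v_{i,k}(p)=\mathrm{val}(i,k)-\lambda p_k-\omega U_{i,k}(p),$$
where $\omega=1$ gives the principal's utility and $\omega=0$ gives social welfare. In the worst equilibrium, each type plays a best response that minimizes this contribution. Remaining ties are broken by a fixed rule depending only on $p$. Write $r_i(p)$ for the minimum. For a population of mass $n$ with prior $q$, the principal's payoff is $V(p;q)=n\langle q,r(p)\rangle$.

**Feedback and regret.** The principal knows the game and the horizon $T$. Nature fixes priors $q^1,\dots,q^T$ in advance. In round $t$, the principal chooses $p^t$ and then receives one of four kinds of feedback:

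- *Payoff:* the number $V(p^t;q^t)$. This is the model of [6].
- *Reports:* the report distribution and the mass of failed audits at each report.
- *Both:* the payoff and the reports.
- *Full:* the prior $q^t$.

Her regret is
$$\sup_p\sum_tV(p;q^t)-\mathbb E\sum_tV(p^t;q^t).$$
The *minimax regret* is the supremum, over games with $m$ types, of the smallest worst-case regret of any algorithm. We allow priors with zero entries. Appendix A.4 shows that requiring full support, as [6] does, changes no bound.

## 3 Optimal Regret with a Continuum of Agents

**Theorem 1 (Minimax regret).** *Consider the games of Section 2, with either objective. For all $m\ge2$ and $T\ge1$, the minimax regret is as follows, up to absolute constants.*

| Feedback | Minimax regret |
|---|---|
| Payoff | $n\min\{\sqrt{mT},\,T^{2/3}\}$ |
| Reports (for $m\ge17$) | $nT^{2/3}$ |
| Both | $n\min\{\sqrt{mT},\,T^{3/5}\}$ |
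| Full | $n\sqrt T$ |

*The lower bounds hold even with a constant penalty and priors drawn i.i.d. across rounds.*

Here is the idea behind the exponent $3/5$, with $n=1$. One of $K$ policies is better than the others by about $\Delta$. Finding it from payoffs takes $K/\Delta^2$ rounds and costs $K/\Delta$. Finding it by enforcing honesty takes $1/(K\Delta^2)$ rounds, each at constant cost. Never finding it costs $T\Delta$. The three costs agree at $K=T^{1/5}$ and $\Delta=T^{-2/5}$.

We first reduce the policy space, then prove the lower bounds, and then give matching algorithms. The lemmas are proved in Appendix A.

### 3.1 Approximation by threshold policies

Under *threshold* $k$, reports up to $k$ go unaudited, and higher reports are audited just enough to deter lying. Type $i$ then reports $i\vee k=\max\{i,k\}$ and contributes

$$\theta^k_i=\mathrm{val}(i,i\vee k)-\omega\,\mathrm{pay}(i\vee k)-\frac{\lambda}{\mathrm{pen}(i)}\big(\mathrm{pay}(i)-\mathrm{pay}(k)\big)_+ .$$

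Each $\theta_i^k$ lies in $[-3,1]$. The first two terms are nonincreasing in $k$, and $\lambda\le\mathrm{pen}(i)$. Hence
$$\theta^l_i\le\theta^k_i+\mathrm{pay}(l)-\mathrm{pay}(k)\qquad\text{for }k\le l. \tag{2}$$

To make incentives strict, we use the equalized vectors of [6]. Let $\rho_l(u)=(\mathrm{pay}(l)-u)/\mathrm{pen}(l)$. Take $0<\epsilon<u<\mathrm{pay}(k)$, where $u$ is not a payment. The vector $\mathrm{equalize}(u,k,\epsilon)$ has $p_l=0$ when $\mathrm{pay}(l)<u$, has $p_k=\rho_k(u)$, and has $p_l=\rho_l(u-\epsilon)$ otherwise.

**Lemma 1 (Thresholds suffice).**

*(a) For every $p$, some convex combination $\theta$ of $\theta^0,\dots,\theta^{m-1}$ satisfies $v_{i,l}(p)\le\theta_i$ for every type $i$ and every best response $l$ of that type.*

*(b) Under $p=\mathrm{equalize}(u,k,\epsilon)$, best responses are unique. Types with $\mathrm{pay}(i)<u$ report $k$, and the others are truthful. Moreover, $r_i(p)\in[-3,1]$ and $r_i(p)\ge\theta^k_i-(\mathrm{pay}(k)-u+\epsilon)$ for all $i$.*

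An adaptive strategy in [6] chooses an audit vector after seeing the report distribution. Each of its equilibria is an equilibrium of the vector chosen there. Since part (a) covers every equilibrium, we obtain the following.

**Corollary 1.** *We have $\sup_pV(p;q)=n\max_k\langle q,\theta^k\rangle$. With costly audits, no equilibrium of any audit vector or adaptive strategy gives more.*

Theorem 4 of [6] proves that adaptivity does not help when $\mathrm{pay}(k)/\mathrm{pen}(k)$ is nondecreasing. Corollary 1 shows that this condition is unnecessary.

### 3.2 Lower bounds

We begin with a bound that covers small $m$ and $T$.

**Lemma 2.** *For every $m\ge2$, some game with $\mathrm{pen}\equiv1$ forces regret $\Omega(n\sqrt T)$, even with full feedback.*

The other lower bounds all use one game.

**Definition 1 (Hard game).** Fix an integer $K\ge8$ with $2K+1\le m$, and let $c=3-\omega$. Set $\lambda=1$ and $\mathrm{pen}\equiv1$.

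- The *low* types $0,\dots,m-K-1$ have increasing payments in $(0,1/4]$.
- The *high* types $h_1<\dots<h_K$ have $\mathrm{pay}(h_j)=1-\frac{K-j}{2cK}$.
- For low $x<j$, set $\mathrm{val}(x,h_j)=-1$. Set $\mathrm{val}(h_K,\cdot)=4$. All other valuations are $0$.

This game satisfies (1). Dividing $\mathrm{val}$, $\mathrm{pay}$, $\mathrm{pen}$ and $\lambda$ by $4$ normalizes it, preserves behavior, and divides regret by $4$. We work with the unscaled game.

Let $e_i$ be the point mass on $i$. Define a distribution $\mu_0$ on $\{0,\dots,K\}$ by
$$\mu_0(0)=\tfrac14+\tfrac1{2K},\qquad \mu_0(x)=\tfrac1{2K}\ \ (0<x<K),\qquad\mu_0(K)=\tfrac14 .$$
For $0<\Delta\le1/(2K)$ and $1\le j\le K$, let $\mu_j=\mu_0+\Delta(e_j-e_{j-1})$. Then, for $0\le j\le K$ and $1\le l\le K$,
$$\mu_j(\{x:x<l\})=\tfrac14+\tfrac l{2K}-\Delta\mathbf 1[l=j]. \tag{3}$$

In *environment* $j$, Nature draws the priors i.i.d. with mean $\bar q^j=\frac14\mu_j+\frac34e_{h_K}$. We will choose their law to suit the feedback. The gap of an audit vector is
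$$g_j(p)=\sup_{p'}\langle\bar q^j,r(p')\rangle-\langle\bar q^j,r(p)\rangle .$$
Call $p$ *pooling* if $\hat u(p)>1/4$.

**Lemma 3 (Gaps).** *For every $p$, type $h_K$ is truthful, $r_{h_K}(p)\ge2$, and $r_x(p)\in[-3,0]$ for low $x$. In addition:*

*(a) If $p$ is not pooling, then $g_0(p)\ge1/8$.*

*(b) If $p$ is pooling, all low types make the same report $h_\kappa$, and we say that $p$ pools at $\kappa$. In this case $r_x(p)=-\mathbf 1[x<\kappa]-p_{h_\kappa}-\omega\hat u(p)$ for low $x$, and $g_0(p)\ge\frac34p_{h_\kappa}$.*

*(c) For $j\ge1$, we have $g_j(p)\ge\Delta/4$ unless $p$ pools at $j$.*

Let $P_0$ and $P_j$ be the laws of one round's feedback under $p$ in environments $0$ and $j$. Their squared Hellinger distance is
$$H_j(p)=1-\int\sqrt{dP_0\,dP_j}.$$
The next lemma applies when the principal can learn about $j$ only by pooling at $j$ or by incurring regret.

**Lemma 4 (From information to regret).** *Suppose $A,B\ge0$ satisfy, for all $p$ and $1\le j\le K$,*
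$$H_j(p)\le45\Delta^2\big(A\,\mathbf 1[p\text{ pools at }j]+8B\,g_0(p)\big). \tag{4}$$
*Suppose also that*
$$45\big(4AT\Delta^2/K+BT\Delta^3\big)\le1/32. \tag{5}$$
*Then every algorithm has expected regret at least $nT\Delta/32$ in some environment.*

**Lemma 5 (Information in one round).** *The laws of the priors can be chosen so that (4) holds with $(A,B)=(1,1)$ for payoff feedback, $(0,K)$ for reports, and $(1,K)$ for both.*

**Proof of Theorem 1, lower bounds.** A lower bound on the average over random sequences of priors is also a lower bound for the worst fixed sequence. Lemma 2 handles full feedback.

Suppose that $A=1$, $B\ge1$ and
$$B^2K^3\le T. \tag{6}$$
Take $\Delta=\frac1{100}\sqrt{K/T}$. Then $\Delta\le1/(100K)$, $4T\Delta^2/K=4\cdot10^{-4}$ and $BT\Delta^3\le10^{-6}$. So (5) holds, and Lemma 4 gives regret $\Omega(n\sqrt{KT})$.

Let $M=T^{1/3}$ for payoff feedback and $M=T^{1/5}$ for both signals. Put $K=\lfloor\min\{(m-1)/2,M\}\rfloor$. If $K\ge8$, the values from Lemma 5 satisfy (6), and the regret is $\Omega(n\sqrt{T\min\{m,M\}})$. If $K<8$, then $\min\{m,M\}\le16$, and Lemma 2 gives the same bound.

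For reports alone, take $K=8$ and $\Delta=T^{-1/3}/100$. With $(A,B)=(0,8)$, condition (5) holds, and the regret is $\Omega(nT^{2/3})$. ∎

### 3.3 Matching algorithms

Let $f_t(k)=\langle q^t,\theta^k\rangle$. We extend $f_t$ and $\theta$ linearly to distributions over thresholds. By Lemma 1(a), it is enough to compete with $\max_k\sum_tf_t(k)$. By Lemma 1(b), we can fix for each $k$ an equalized vector $p^{(k)}$ with $r(p^{(k)})\ge\theta^k-1/T$ coordinatewise. Everyone is truthful under $p^{(0)}$, so its reports reveal $q^t$.

We use the INF algorithm of Audibert and Bubeck [1]. For any table of rewards in $[0,1]$ with $K$ arms and $T$ rounds, fixed in advance, INF has expected regret $O(\sqrt{KT})$ under bandit feedback. The guarantee extends to any bounded range by rescaling, and to fewer than $T$ rounds by padding.

Our algorithm groups thresholds by their payments. It uses payoffs to choose a group and occasional honest rounds to choose within every group. A *cell* is a dyadic interval $I=(a2^{-d},(a+1)2^{-d}]\subseteq(0,1]$ that contains a payment. Let $S_I=\{k:\mathrm{pay}(k)\in I\}$ and $k_I=\min S_I$.

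A *probe sequence of rate* $\alpha$ consists of pairs $(\xi_t,y^t)$ that are independent across rounds. Here $\xi_t$ is Bernoulli$(\alpha)$. When $\xi_t=1$, the learner sees a distribution $y^t$ on $[m]$ with $\mathbb E[y^t\mid\xi_t=1]=q^t$.

**Lemma 6 (Learning within a cell).** *For each cell $I$, there are distributions $w^t_I$ on $S_I$, computed only from the probes before round $t$, such that*
$$R(I):=\max_{k\in S_I}\sum_tf_t(k)-\mathbb E\sum_tf_t(w^t_I)\le14\sqrt{T|I|/\alpha}.$$

The factor $\sqrt{|I|}$ is what improves the exponent. Payoffs inside a short cell can differ by a constant. However, by (2), no threshold in $I$ ever beats $k_I$ by more than $|I|$. A threshold that is optimal in hindsight can therefore fall far below $k_I$ only rarely.

**Algorithm 1 (Two-level auditing).** The parameters are a power of two $K$ and a rate $\alpha$. Start INF with the cells of length $1/K$ as its arms. In each round $t$:

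1. Draw $k^t_I\sim w^t_I$ for each of these cells, and draw $\xi_t\sim\text{Bernoulli}(\alpha)$.
2. If $\xi_t=1$, play $p^{(0)}$ and use the report distribution as the probe $y^t$.
3. If $\xi_t=0$, let INF choose a cell $I$, play $p^{(k_I^t)}$, and give INF the payoff divided by $n$.

**Proof of Theorem 1, upper bounds.** We bound the regret divided by $n$.

*Payoff.* INF on $p^{(0)},\dots,p^{(m-1)}$ gives $O(\sqrt{mT})$. Alternatively, run INF on the vectors $p^{(k_I)}$ for the cells of length $1/K$. By (2), this gives $O(\sqrt{KT})+T/K+1$, which is $O(T^{2/3})$ for $K=\Theta(T^{1/3})$.

*Both.* The $O(\sqrt{mT})$ bound still applies. For the other bound, run Algorithm 1 and let $I^*$ be the cell of the best threshold. The coins $\xi_t$ and draws $k^t_I$ do not depend on INF's choices. Conditional on them, INF faces a fixed reward table on the rounds with $\xi_t=0$. On those rounds it loses $O(\sqrt{KT})$ against playing $p^{(k^t_{I^*})}$. Each other round loses at most $4$ against that vector. By Lemma 6, the regret is at most
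$$4\alpha T+O(\sqrt{KT})+14\sqrt{T/(K\alpha)}+1. \tag{7}$$
Taking $K=\Theta(T^{1/5})$ and $\alpha=K^{-2}$ gives $O(T^{3/5})$.

*Reports.* With $K=1$ there is only one cell, so Algorithm 1 needs no payoffs. Taking $\alpha=T^{-1/3}$ in (7) gives $O(T^{2/3})$.

*Full.* Every round supplies a probe for free. Play $p^{(k)}$ with $k\sim w^t_{(0,1]}$. Lemma 6 with $\alpha=1$ gives $14\sqrt T+1$. ∎

## 4 Optimal Regret with Finitely Many Agents

So far, an audit has only shown whether a report is false. If it also identifies the true type, an arbitrarily small audit probability reveals the exact composition of a continuum. In a finite population, that information has a price.

Suppose that in round $t$, each of $n$ agents independently draws a type from $q^t$. After committing to $p^t$, the principal draws independent uniform numbers $\tau_a\in[0,1]$. She audits agent $a$, who reports $l$, when $\tau_a\le p^t_l$. She observes all reports, her realized total payoff, and the type of every audited agent.

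An agent's utility does not depend on the other reports. Best responses are therefore unchanged, the expected payoff is $V(p^t;q^t)$, and we define regret as before.

**Theorem 2 (Identifying audits).** *Consider the games of Section 2 with $\mathrm{pen}\le1$, with either objective. For all integers $n,T\ge1$ and $m\ge2$, the minimax regret in this model is*
$$\Theta\Big(n\min\big\{\sqrt{mT},\ \sqrt T+T^{3/5}n^{-1/5}\big\}\Big).$$

With many types, the exponent is thus still $3/5$ for one applicant per round. The full-feedback rate is reached at $n=\Theta(\sqrt T)$.

**Proof.** *Lower bound.* Use the hard game with $q^t=\frac14e_{X_t}+\frac34e_{h_K}$ and $X_t\sim\mu_j$. The proof of Lemma 5 shows that observing $X_t$ gives squared Hellinger distance at most $2K\Delta^2$, and observing $\mathbf 1[X_t<\kappa]$ gives at most $4\Delta^2\mathbf 1[\kappa=j]$.

The feedback is always a randomized function of $X_t$. For non-pooling $p$, Lemma 3(a) therefore gives $H_j(p)\le2K\Delta^2\le16K\Delta^2g_0(p)$.

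Suppose that $p$ pools at $\kappa$. Condition on the numbers $\tau_a$ and on which agents are low, both of which are independent of $X_t$. Unless a low agent is audited, the feedback is a function of $\mathbf 1[X_t<\kappa]$. By Lemma 3(b), a low agent is audited with probability at most $np_{h_\kappa}/4\le ng_0(p)/3$. Hence
$$H_j(p)\le4\Delta^2\mathbf 1[\kappa=j]+nK\Delta^2g_0(p).$$

So (4) holds with $(A,B)=(1,nK)$. Condition (6) becomes $K\le(T/n^2)^{1/5}$. The argument in Section 3.2 with $M=(T/n^2)^{1/5}$, together with Lemma 2, proves the bound.

*Upper bound.* Realized payoffs per agent lie in $[-3,2]$. Conditional on all types and all $\tau_a$, the vectors $p^{(k)}$ have a fixed reward table. INF on them gives regret $O(n\sqrt{mT})$.

For the other bound, let $K\ge1$ be the least power of two with $K^5\ge T/n^2$. Put $\delta=1/(nK^2)$ and define vectors $\tilde p^{(k)}$ as follows.

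- If $\mathrm{pay}(k)>2\delta$, use $\mathrm{equalize}(u,k,\epsilon)$ with $\delta<\mathrm{pay}(k)-u<2\delta$ and $\epsilon<\min\{u,\delta\}$. Since $\mathrm{pen}\le1$, report $k$ is audited with probability at least $\delta$. All other reports are truthful.
- Otherwise, use $\mathrm{equalize}(u,0,\epsilon)$ with $\mathrm{pay}(0)-u+\epsilon\le\delta$. All reports are truthful.

By Lemma 1(b) and (2), $r(\tilde p^{(k)})\ge\theta^k-3\delta$ in both cases.

Whichever of these vectors is played, the principal learns the type of every agent with $\tau_a\le\delta$. Set $\xi_t=1$ if there is such an agent, and let $y^t$ be the point mass on the first such agent's type. This is a probe sequence that does not depend on the vectors played. Its rate is
$$\alpha=1-(1-\delta)^n\ge n\delta/2=1/(2K^2).$$

In every round, draw $k_I^t\sim w_I^t$ for each cell of length $1/K$, let INF choose a cell $I$, and play $\tilde p^{(k^t_I)}$. Conditional on the types, the $\tau_a$ and these draws, INF again faces a fixed table. By Lemma 6, the regret divided by $n$ is at most
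$$3\delta T+O(\sqrt{KT})+14\sqrt{2KT}.$$
Our choice of $K$ gives $\delta T\le\sqrt{KT}=O(\sqrt T+T^{3/5}n^{-1/5})$. ∎

## 5 Discussion and Future Work

With a known prior, the principal in this model needs only to detect lies. With an unknown prior, her regret also depends on whether she measures outcomes, sees reports, and identifies types. When she has both payoffs and reports and there are many types, the optimal rate is attained by enforcing full honesty in about a $T^{-2/5}$ fraction of rounds.

Three questions remain. Lemma 1 uses monotone valuations and type-independent penalties, and we do not determine the rates without them. Our benchmark is the best fixed audit vector, while a policy that responds to the current round's reports could do better on a changing sequence. Finally, a hard budget may make honest rounds infeasible, so the budgeted setting needs a different way to explore.

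## Appendix A: Proofs in Section 3

### A.1 Proofs in Section 3.1

**Proof of Lemma 1.** (a) Let $u=\max\{\hat u(p),\mathrm{pay}(0)\}$, and let $k$ be the largest index with $\mathrm{pay}(k)\le u$. Write $u=(1-s)\mathrm{pay}(k)+s\,\mathrm{pay}(k+1)$ with $0\le s<1$, and put $\theta=(1-s)\theta^k+s\theta^{k+1}$. If $k=m-1$, then $u=\mathrm{pay}(k)$, and we take $s=0$ and $\theta=\theta^k$.

If $i>k$, then $\mathrm{pay}(i)>\hat u(p)$, so truth-telling is the only best response. Also $p_i\ge\rho_i(\hat u(p))\ge\rho_i(u)$. Thus
$$v_{i,i}(p)\le\mathrm{val}(i,i)-\omega\,\mathrm{pay}(i)-\lambda\rho_i(u)=\theta_i.$$

If $i\le k$, the best utility of type $i$ is exactly $u$. Any best response $l$ therefore has $\mathrm{pay}(l)\ge u$. It follows that $l\ge k$, and that $l\ge k+1$ when $s>0$. By (1),
$$v_{i,l}(p)\le\mathrm{val}(i,l)-\omega u\le(1-s)\mathrm{val}(i,k)+s\,\mathrm{val}(i,k+1)-\omega u=\theta_i .$$

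(b) A false report of $k$ gives utility $u$, and every other false report gives less. Since $u$ is not a payment, the best responses are as stated. Every audit cost $\lambda p_l$ and every best utility lies in $[0,1]$, so $r_i(p)\in[-3,1]$.

Let $d=\mathrm{pay}(k)-u+\epsilon$. A type $i\le k$ reports either $i$ or $k$. Its valuation is then at least $\mathrm{val}(i,k)$, its utility is at most $\mathrm{pay}(k)$, and its audit cost is at most $d$. Hence $r_i(p)\ge\theta_i^k-d$. A type $i>k$ is truthful and has $r_i(p)=\theta^k_i-\lambda d/\mathrm{pen}(i)\ge\theta_i^k-d$. ∎

### A.2 Proofs in Section 3.2

**Proof of Lemma 2.** Take $\lambda=1$, $\mathrm{pen}\equiv1$, and payments increasing from $1/2$ to $1$. Set $\mathrm{val}(0,k)=-(1-\omega)\mathrm{pay}(k)$, and let all other valuations be $0$. Then
$$\theta_0^k=-\mathrm{pay}(k),\qquad\theta^k_{m-1}=\mathrm{pay}(k)-1-\omega .$$
Let each $q^t$ be $e_0$ or $e_{m-1}$ according to an independent fair coin. Every threshold has expected value $-(1+\omega)/2$ per unit mass in each round. By Lemma 1(a), no algorithm does better in expectation.

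The totals of thresholds $0$ and $m-1$ differ by $S/2$, where $S$ is a sum of $T$ independent uniform signs. The expectation of the larger total exceeds their common mean by $\mathbb E|S|/4=\Omega(\sqrt T)$. By Lemma 1(b), the benchmark is at least $n$ times the larger total. ∎

**Proof of Lemma 3.** Write $u=\hat u(p)$. Type $h_K$ has the largest payment and is truthful. Since $1-u\le p_{h_K}\le1$,
$$2\le r_{h_K}(p)=4-\omega-p_{h_K}\le c+u .$$
For low $x$, each of the three terms of $r_x(p)$ lies in $[-1,0]$. Put $v^*=c-3/16$.

If $p$ is not pooling, then $u\le 1/4$. Since $c\ge2$, for every $j$ we have
$$\langle\bar q^j,r(p)\rangle\le\tfrac34\big(c+\tfrac14\big)\le v^*-\tfrac18. \tag{8}$$

If $p$ is pooling, the best responses of every low type are the high reports $l$ with $p_l=\mathrm{pay}(l)-u$. Among these reports, the audit cost strictly increases with $l$ and the valuation does not increase. The highest one, $h_\kappa$, is thus the unique worst response of every low type. This gives the formula for $r_x(p)$. Using $u=\mathrm{pay}(h_\kappa)-p_{h_\kappa}$ and (3),
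$$\begin{aligned}4\langle\bar q^j,r(p)\rangle&\le-\mu_j(\{x<\kappa\})-p_{h_\kappa}-\omega u+3(c+u)\\&=3c+c\,\mathrm{pay}(h_\kappa)-\mu_j(\{x<\kappa\})-(1+c)p_{h_\kappa}\\&=4v^*+\Delta\mathbf 1[\kappa=j]-(1+c)p_{h_\kappa}.\end{aligned}\tag{9}$$

The same calculation gives $\langle\bar q^j,\theta^{h_l}\rangle=v^*+\frac\Delta4\mathbf 1[l=j]$. By Lemma 1(b), (8) and (9), the supremum in $g_j$ equals $v^*$ for $j=0$ and $v^*+\Delta/4$ for $j\ge1$. All three gap bounds now follow from (8) and (9). ∎

**Proof of Lemma 4.** Write $\mathbb P_j$ and $\mathbb E_j$ for probability and expectation in environment $j$. Since $q^t$ is independent of $p^t$, the expected regret there is at least $n\,\mathbb E_j\sum_tg_j(p^t)$. We may assume that $\mathbb E_0\sum_tg_0(p^t)\le T\Delta/32$, since otherwise we are done.

Let $N_j$ count the rounds in which $p^t$ pools at $j$. Choose $j\ge1$ with $\mathbb E_0N_j\le T/K$. By Markov's inequality, the event
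$$E=\Big\{N_j\le4T/K\ \text{ and }\ \sum_tg_0(p^t)\le T\Delta/8\Big\}$$
has $\mathbb P_0(E)\ge1/2$. On $E$, conditions (4) and (5) give $\sum_tH_j(p^t)\le1/32$.

Fix the algorithm's random seed. Stop the interaction just before any round that would take $\sum_tH_j(p^t)$ above $1/32$. The stopped transcript determines whether $E$ occurs, because an early stop rules out $E$.

Call $\int\sqrt{dP\,dP'}$ the affinity of two laws $P$ and $P'$. Consider a history at which the sum is $1/32-b$. We claim that the laws of the remaining stopped transcript in environments $0$ and $j$ have affinity at least $1-b$. If no round remains, the affinity is $1$. Otherwise, the next round has some distance $H\le b$, and backward induction gives affinity at least
$$(1-H)\big(1-(b-H)\big)\ge1-b .$$

Total variation distance is at most $\sqrt{1-\text{affinity}^2}$. For the whole stopped transcript, it is therefore at most $\sqrt{2/32}=1/4$. Averaging over the seed gives $\mathbb P_j(E)\ge1/4$.

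On $E$ we have $N_j\le T/2$, since $K\ge8$. Gaps are nonnegative, so Lemma 3(c) yields
$$\mathbb E_j\sum_tg_j(p^t)\ge\frac14\cdot\frac T2\cdot\frac\Delta4=\frac{T\Delta}{32}.\qquad∎$$

**Proof of Lemma 5.** *Payoff.* An exact payoff could identify a prior drawn from a finite set, so we add continuous noise. Let $Z_t$ have the standard squared-cosine density $\varphi(z)=16\cos^2(8\pi z)$ on $|z|\le1/16$, and put
$$q^t=\bar q^j+Z_t(e_{h_K}-e_0).$$
This is a valid prior because $\bar q^j_0\ge1/16$.

The function $\sqrt\varphi$, extended by zero, is absolutely continuous and has $\|(\sqrt\varphi)'\|_2^2=64\pi^2$. The squared Hellinger distance between $Z_t$ and $Z_t+s$ is therefore
$$\tfrac12\big\|\sqrt\varphi-\sqrt\varphi(\cdot-s)\big\|_2^2\le32\pi^2s^2 .$$

Write $r=r(p)$. The payoff divided by $n$ is $\langle\bar q^j,r\rangle+Z_t(r_{h_K}-r_0)$. After a common affine change of variable, environments $0$ and $j$ produce $Z_t$ and $Z_t+s$, where
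$$s=\frac\Delta4\cdot\frac{r_j-r_{j-1}}{r_{h_K}-r_0}.$$
Lemma 3 gives $|s|\le3\Delta/8$, so $H_j(p)\le4.5\pi^2\Delta^2\le45\Delta^2$. If $p$ pools at some $\kappa\ne j$, then $s=0$. If $p$ is not pooling, then $8g_0(p)\ge1$. This proves (4) with $(A,B)=(1,1)$.

*Reports, and both.* Put $q^t=\frac14e_{X_t}+\frac34e_{h_K}$ with $X_t\sim\mu_j$. The squared Hellinger distance between discrete laws $P$ and $P'$ is at most $\frac12\sum_x(P(x)-P'(x))^2/P(x)$, and processing an observation cannot increase it.

Every atom of $\mu_0$ has mass at least $1/(2K)$. Observing $X_t$ therefore gives distance at most $2K\Delta^2$. For non-pooling $p$, this implies $H_j(p)\le16K\Delta^2g_0(p)$.

If $p$ pools at $\kappa$, the reports and failed audits do not depend on $X_t$. The payoff depends only on the bit $\mathbf 1[X_t<\kappa]$. By (3), this bit has mean in $[1/4,3/4]$ under $\mu_0$, and its mean under $\mu_j$ differs by $\Delta\mathbf 1[\kappa=j]$. It gives distance at most $4\Delta^2\mathbf 1[\kappa=j]$. This proves (4) with $(0,K)$ for reports and with $(1,K)$ for both. ∎

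### A.3 Proofs in Section 3.3

**Proof of Lemma 6.** Let $z=\alpha T|I|$. We prove $\alpha R(I)\le14\sqrt z$ by induction from short cells to long ones.

If $z\le196$, always choose $k_I$. By (2), $\alpha R(I)\le z\le14\sqrt z$.

Now suppose $z>196$. If only one half of $I$ is a cell, use its distributions. Otherwise, run Hedge [8] on the two halves $J$, with learning rate $\eta=2\alpha/(5\sqrt z)$ and losses
$$\hat\ell_t(J)=\frac{\xi_t}{\alpha}\Big(|I|+\big\langle y^t,\theta^{k_I}-\theta^{w^t_J}\big\rangle\Big).$$
That is, let $x_t(J)\propto\exp(-\eta\sum_{s<t}\hat\ell_s(J))$ and $w^t_I=\sum_Jx_t(J)w^t_J$.

By (2), the losses lie in $[0,5/\alpha]$. Let $J^*$ be the half containing a best threshold of $S_I$. The standard Hedge inequality for nonnegative losses gives
$$\sum_t\langle x_t,\hat\ell_t\rangle-\sum_t\hat\ell_t(J^*)\le\frac{\ln2}\eta+\frac\eta2\sum_{t,J}x_t(J)\hat\ell_t(J)^2\le\frac{\ln2}\eta+\frac1{\sqrt z}\sum_t\langle x_t,\hat\ell_t\rangle .$$

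Given the earlier probes, $\hat\ell_t(J)$ has mean $|I|+f_t(k_I)-f_t(w^t_J)$. The left side therefore has expectation $R(I)-R(J^*)$. Since $k_I\in S_I$, we also have
$$\mathbb E\sum_t\langle x_t,\hat\ell_t\rangle=T|I|+\sum_tf_t(k_I)-\mathbb E\sum_tf_t(w^t_I)\le T|I|+R(I).$$
Take expectations, multiply by $\alpha$, and apply the induction hypothesis to $J^*$. This gives
$$\Big(1-\frac1{\sqrt z}\Big)\alpha R(I)\le14\sqrt{z/2}+\Big(\frac{5\ln2}2+1\Big)\sqrt z\le13\sqrt z .$$
Since $1-1/\sqrt z>13/14$, we obtain $\alpha R(I)\le14\sqrt z$. ∎

### A.4 Priors with full support

The upper bounds hold for all priors. In the lower bounds, replace each $q^t$ by its mixture with the uniform distribution, giving the latter weight $\zeta>0$. Contributions in these games are bounded by an absolute constant.

With a continuum of agents, feedback under a fixed $p$ is linear in the prior. The new feedback can thus be computed from the old. Any algorithm for the new sequence can be simulated on the old one, and its regret changes by $O(nT\zeta)$.

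With finitely many agents, the two sequences of types can be coupled to agree with probability at least $1-nT\zeta$. The regret then changes by $O(n^2T^2\zeta)$.

Taking $\zeta$ small enough preserves every lower bound.
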